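# A Short Proof of the Luong–An Penalty Theorem for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luong and An proved a convergence theorem for the exterior penalty method in multiobjective optimization. It assumes a convex differentiable objective, a closed convex feasible region, a convex penalty, and either a bounded search region or a coercivity condition on the gradients. It states that every sequence of weak efficient solutions of the penalized problems has a cluster point, and that all its cluster points are weak efficient for the original problem. We prove this theorem, and the solvability of the penalized problems over a closed convex search region, from two elementary inequalities. No variational inequalities or vector existence theorems are needed. For a closed convex search region, the objective need not be convex. For a convex objective, the convergence statement holds with an arbitrary search region containing the feasible region.

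*2020 Mathematics Subject Classification:* 90C29, 90C25, 65K05.

*Keywords and phrases:* multiobjective optimization, exterior penalty, weak efficient solution, coercivity.

## 1. Introduction

An exterior penalty method replaces minimization over a feasible region $D$ by minimization over a larger region $K$, charging an increasing price for leaving $D$. To justify it, one must show that the penalized problems have solutions, that these stay bounded, and that their cluster points solve the original problem.

The scalar theory is classical [9], and White [8] carried it over in part to vector problems. Huang, Yang and Teo [2] obtained existence and convergence of a path of penalized solutions for convex problems with cone constraints. They first characterized when the weak efficient set is nonempty and compact. In [3] they proved weak efficiency of limit points in a general setting. Liu and Feng [5] treated exponential penalties. Fukuda, Graña Drummond and Raupp [1] chose the iterates by minimizing a monotone scalarization.

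We are concerned with the main theorem of Luong and An [6, Theorem 3.5], which allows arbitrary weak efficient solutions of the penalized problems. Their proof imports three results: an equivalence with vector variational inequalities and two existence theorems. It then constructs a nested family of balls, and establishes feasibility and weak efficiency of cluster points by separate contradiction arguments. We replace all of this by two observations.

1. Pulling a distant point radially back to one fixed ball improves every penalized objective, whatever the penalty parameter. This gives existence and boundedness together (Lemma 3.2).
2. Comparing a penalized solution with a feasible point gives one scalar inequality. Its limit gives feasibility and weak efficiency together (Lemma 3.3).

The ingredients are familiar. The second observation is the classical scalar penalty argument [9], with a maximum over the components, and the resulting Theorem 3.4 is already in [6]. Confining all penalized solutions to one ball by a coercivity condition is also a known strategy; see Konnov [4] for equilibrium problems. Our supplementary Theorem 3.6 uses the standard recession direction argument [7, Section 8]. What we add is the direct route to the theorem of [6], of which we know no shorter proof, and the weaker hypotheses that this route allows.

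Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 concludes.

## 2. Preliminaries

We use the Euclidean norm and inner product. For $u,v\in\mathbb R^r$, the notation $u<v$ means that $u_i<v_i$ for every $i$, and $u\not<v$ is its negation. A map $f=(f_1,\dots,f_r):\mathbb R^k\to\mathbb R^r$ is called convex or differentiable when all its components are. For $X\subseteq\mathbb R^k$, we write $\mathrm{MOP}(X,f)$ for the problem of minimizing $f$ over $X$.

**Definition 2.1.** A point $x\in X$ is a *weak efficient solution* of $\mathrm{MOP}(X,f)$ if $f(y)\not<f(x)$ for all $y\in X$.

In particular, a minimizer of $f_1$ over $X$ is a weak efficient solution. Throughout, $D\subseteq\mathbb R^k$ is nonempty, closed and convex, and $S$ is the set of weak efficient solutions of $\mathrm{MOP}(D,f)$.

## 3. Existence and Convergence of Penalized Solutions

### 3.1. The penalized problems

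**Definition 3.1.** A *penalty function* for $D$ is a continuous convex function $P:\mathbb R^k\to[0,\infty)$ whose zero set is $D$.

In [6], $P$ is also differentiable, which we do not need. Fix a penalty function $P$ and a set $K\supseteq D$. For $t>0$, put
$$f^{(t)}=(f_1+tP,\dots,f_r+tP),$$
and let $S(t)$ be the set of weak efficient solutions of $\mathrm{MOP}(K,f^{(t)})$.

For differentiable $f$, we use the following condition.

> **(C)** There are $a\in D$ and $R>0$ such that $\langle\nabla f_i(y),y-a\rangle>0$ for all $i$ and all $y\in K$ with $\|y-a\|>R$.

Theorem 3.5 of [6] assumes either that $K$ is bounded, or that some $a\in D$ satisfies
$$\lim_{\|y\|\to\infty,\ y\in K}\langle\nabla f_i(y),y-a\rangle>0,\qquad i=1,\dots,r.$$
Each alternative implies (C) for large $R$, the first one vacuously.

Feasible regions in [6] are closed and convex by convention, and the proof there applies this convention to $K$. We treat that setting first. Theorem 3.6 covers arbitrary $K$.

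**Lemma 3.2.** *Let $K$ be closed and convex, and let $f$ be differentiable and satisfy* (C). *Put $B=\{y\in K:\|y-a\|\le R\}$. Then $\varnothing\ne S(t)\subseteq B$ for every $t>0$.*

**Proof.** Given $x\in K\setminus B$, let $z\in B$ be the point of the segment $[a,x]$ at distance $R$ from $a$. By (C), each $f_i$ has a positive derivative in the direction $x-a$ on the open segment from $z$ to $x$. The mean value theorem gives $f(z)<f(x)$. Convexity gives $P(z)\le\max\{P(a),P(x)\}=P(x)$. Hence
$$f^{(t)}(z)<f^{(t)}(x).\tag{3.1}$$
This shows that $S(t)\subseteq B$. It also shows that a minimizer of $f_1+tP$ over the nonempty compact set $B$ is a minimizer over $K$, and so belongs to $S(t)$. □

### 3.2. The convergence theorems

Let $t_n>0$ and $t_n\to\infty$. The sequence need not be monotone.

**Lemma 3.3.** *Let $f$ be continuous, $y\in D$, and $z^{(n)}\to z$ in $\mathbb R^k$. If $f(y)\not<f^{(t_n)}(z^{(n)})$ for all large $n$, then $z\in D$ and $f(y)\not<f(z)$.*

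**Proof.** The hypothesis says that, for large $n$,
$$0\le t_nP(z^{(n)})\le\max_i\,\bigl(f_i(y)-f_i(z^{(n)})\bigr).\tag{3.2}$$
The right side converges to $\max_i(f_i(y)-f_i(z))$. This limit is therefore nonnegative, that is, $f(y)\not<f(z)$. Dividing (3.2) by $t_n$ and letting $n\to\infty$ gives $P(z)=0$. □

**Theorem 3.4.** *Let $f$ be continuous and $x^{(n)}\in S(t_n)$ for all $n$. Then every cluster point of $\{x^{(n)}\}$ lies in $S$.*

**Proof.** For each $y\in D$ we have $f(y)=f^{(t_n)}(y)\not<f^{(t_n)}(x^{(n)})$. Apply Lemma 3.3, for each such $y$, to a subsequence converging to the cluster point. □

The main theorem follows at once.

**Theorem 3.5.** *Let $K$ be closed and convex, and let $f$ be differentiable and satisfy* (C). *Then $S(t)\neq\varnothing$ for every $t>0$. Every sequence $x^{(n)}\in S(t_n)$ has a cluster point, and all its cluster points lie in $S$.*

**Proof.** By Lemma 3.2, the sets $S(t)$ are nonempty and lie in one compact set. Now apply Theorem 3.4. □

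This proves the theorem of [6] without using convexity of $f$. The next result is not needed for that purpose. It shows that, for convex $f$, the convergence statement also holds when the convention on $K$ is dropped. Its proof is independent of Lemma 3.2.

**Theorem 3.6.** *Let $K\supseteq D$ be arbitrary, and let $f$ be convex and differentiable and satisfy* (C). *Then every sequence $x^{(n)}\in S(t_n)$ has a cluster point, and all its cluster points lie in $S$.*

**Proof.** By Theorem 3.4, it suffices to prove that the sequence is bounded. Otherwise, along a subsequence,
$$\|x^{(n)}-a\|\to\infty,\qquad d^{(n)}:=\frac{x^{(n)}-a}{\|x^{(n)}-a\|}\to d,\qquad\|d\|=1.$$
For each $n$, weak efficiency gives an $i$ such that $f_i+t_nP\le f_i(a)$ at $x^{(n)}$. This inequality also holds at $a$, and hence on $[a,x^{(n)}]$ by convexity. For fixed $s\ge0$, that segment contains $z^{(n)}=a+sd^{(n)}$ when $n$ is large. Lemma 3.3 with $y=a$ gives
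$$a+sd\in D\quad\text{and}\quad f(a)\not<f(a+sd)\qquad\text{for all }s\ge0.\tag{3.3}$$
By (C) at the point $a+2Rd\in D\subseteq K$, each convex function $s\mapsto f_i(a+sd)$ has a positive derivative at $s=2R$. All these functions therefore tend to $+\infty$ as $s\to\infty$, contradicting (3.3). □

**Remark 3.7.** In Lemma 3.2, condition (C) serves only to give $f(z)<f(x)$. Thus Theorem 3.5 also holds for continuous $f$ if (C) is replaced by the following assumption. There are $a\in D$ and $R>0$ such that, for every unit vector $d$ and every $i$, the function $s\mapsto f_i(a+sd)$ is strictly increasing on $\{s\ge R:a+sd\in K\}$.

**Remark 3.8.** Lemma 3.2 of [6] also asserts solvability under a weighted coercivity condition. After normalizing the weights, that condition implies (C) for a single objective $g=\sum_iw_if_i$, where $w_i\ge0$ and $\sum_iw_i=1$. For closed convex $K$, our Lemma 3.2 applied to $g$ gives a minimizer of $g+tP=\sum_iw_i(f_i+tP)$ over $K$. This minimizer lies in $S(t)$, so that assertion is recovered too.

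**Example 3.9.** Let $K=\mathbb R^2$, suppose that $0\in D$, and take
$$f_1(x)=(\|x\|^2-1)^2,\qquad f_2(x)=\|x\|^2+3\sin x_1.$$
Neither function is convex, so the main theorem of [6] does not apply. However,
$$\langle\nabla f_1(y),y\rangle=4\|y\|^2(\|y\|^2-1),\qquad\langle\nabla f_2(y),y\rangle\ge\|y\|(2\|y\|-3).$$
Thus (C) holds with $a=0$ and $R=3/2$. Theorem 3.5 applies, and all penalized solutions have norm at most $3/2$.

**Example 3.10.** Solvability for every $t>0$ cannot be added to Theorem 3.6. Take $k=2$, $r=1$, $D=\{0\}$, and
$$P(x)=\sqrt{1+\|x\|^2}-1,\qquad f(x)=x_2^2-x_1,\qquad K=\{(3u^2,\sqrt2\,u):u\in\mathbb R\}.$$
At $y=(3u^2,\sqrt2\,u)$ we have $\langle\nabla f(y),y\rangle=u^2$, so (C) holds with $a=0$. Since $P(y)\le\|y\|$,
$$f(y)+tP(y)\le-(1-3t)u^2+\sqrt2\,t|u|.$$
Hence $S(t)=\varnothing$ for $0<t<1/3$.

## 4. Conclusion

The theorem of Luong and An follows from inequalities (3.1) and (3.2). Apart from limits and the definition of convexity, the proof uses only the mean value theorem and the compactness of closed bounded sets. Luong and An suggested in [6, Section 4] that the assumptions on $f$ might be relaxed by means of more general existence theorems. For closed convex $K$, Theorem 3.5 removes convexity of $f$ without any such theorem, and Remark 3.7 gives a version for objectives that are only continuous and increase strictly along distant rays.
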